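# Lazy Online Convex Optimization with Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In lazy Online Convex Optimization (OCO), the learner may change its decision at most $S$ times in $T$ rounds. Against an oblivious adversary, the optimal regret in fixed dimension is about $\sqrt T+T/S$, but the algorithms that attain it must be given each loss function in full. When only a subgradient at the played point is revealed, the best known guarantee is the $T/\sqrt S$ of mini-batching. We close this gap. We first show that a batch whose length is governed by a virtual *crowd*, which grows and shrinks with the observed gradients, earns back its own variance with two switches. We then build an algorithm with regret $\tilde{\mathcal O}(d^{3/2}T/S+d^{3/4}\sqrt T)$ for Lipschitz convex losses in dimension $d$. With a unit cost per switch, the rate falls from $T^{2/3}$ to $\sqrt T$. For smooth strongly convex losses, a second algorithm improves $T/S$ to $1+T/S^2$. In fixed dimension, these rates are optimal up to logarithms.

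## 1 Introduction

This paper determines how often a learner must change its decision in Online Convex Optimization (OCO, Zinkevich, 2003) when it observes only a subgradient at the point it played. The following application combines rare changes with local feedback.

**Example 1 (Stocking under censored demand).** Every day, a retailer stocks quantities $x$ of $d$ products, within a convex capacity set. Product $i$ costs $h_i$ per unsold unit and $b_i$ per unit of unmet demand. Unmet demand is not recorded, so even the cost of the day is unknown. The retailer does see which products sold out, and this gives a subgradient: its coordinate $i$ is $-b_i$ if product $i$ sold out and $h_i$ otherwise. Every revision of $x$ must be negotiated with the suppliers.

Lugosi et al. (2017) study censored adversarial demand with free revisions. We limit the revisions, in the following general setting.

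**Assumption 1 (First-order setting).**

- *A1(i)* The decision set $\mathcal K\subset\mathbb R^d$ is a convex body of Euclidean diameter at most 1.
- *A1(ii)* The convex losses $f_1,\dots,f_T$ and measurable subgradients $g_t(x)\in\partial f_t(x)$, with $\|g_t(x)\|\le1$, are fixed before the game starts.
- *A1(iii)* After playing $x_t$, the learner observes $g_t(x_t)$ and nothing else.

When switches are free, A1(iii) is harmless, because $f_t$ can be replaced with the linear loss $\langle g_t(x_t),\cdot\rangle$. With a budget of $S$ switches, this reduction is costly. The linear loss depends on $x_t$, so the linearized adversary is adaptive. Against adaptive adversaries the minimax regret is $\Theta(T/\sqrt S)$, attained by mini-batched gradient descent (Chen et al., 2020).

Better rates are known with full information. For experts, $\mathcal O(\sqrt T)$ switches suffice for $\mathcal O(\sqrt T)$ regret (Kalai and Vempala, 2005; Geulen et al., 2010). For convex losses, Anava et al. (2015) obtain $\tilde{\mathcal O}(\sqrt{dT}+dT/S)$. Sherman and Koren (2021) obtain the rate $T/S$ for smooth convex losses and $T/S^2$ for smooth strongly convex ones. Agarwal et al. (2024) reach $\tilde{\mathcal O}(\sqrt T+\sqrt d\,T/S)$ without smoothness. These algorithms all sample from, or minimize, a function of the cumulative loss, so they evaluate past losses at points that were not played.

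Partial feedback can destroy such gains. With a unit cost per switch, multi-armed bandits have regret $\tilde\Theta(T^{2/3})$ (Dekel et al., 2014). Cesa-Bianchi et al. (2026) characterize the rate for every feedback graph. In their model, an action reveals the exact losses of some of finitely many actions, whereas a subgradient reveals no loss and no difference of losses. To our knowledge, it was open whether the rate under Assumption 1 is $\sqrt T$, $T^{2/3}$, or something in between.

Our starting point is the model of Laroche et al. (2021). There, the amount of data is set by a *crowd* that each pull grows or shrinks, and extinction ends the interaction. We move this mechanism from the environment into the algorithm. A point is played for as long as a virtual crowd survives, and the growth of the crowd is the advantage that the gradient certifies for that point.

Other ingredients also have precedents. We count surviving crowds as in the ballot theorem (Takács, 1967). Profiting from large excursions at little risk is a theme of Kapralov and Panigrahy (2011). Surrogate losses whose curvature pays for exploration come from Bubeck et al. (2017). Arora et al. (2019) use batch lengths proportional to probability mass.

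The paper is organized as follows. Section 2 states the problem and defines crowd runs and random cuts. Section 3 gives their key properties. Section 4 presents the algorithms for convex losses (Theorem 1) and for smooth strongly convex losses (Theorem 2). Section 5 shows that the rates are optimal, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Problem formalization

### 2.1 Problem statement

At each round $t$, the learner picks $x_t\in\mathcal K$ from its past observations and its own randomness. A *switch* is a round $t\ge2$ with $x_t\ne x_{t-1}$.

*Notations:* For a set $I$ of rounds, $F_I=\sum_{t\in I}f_t$ and $G_I=\sum_{t\in I}g_t$. The mean of a function $\phi$ under a distribution $p$ is $\langle p,\phi\rangle$. We set $0/0=0$. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\ln T$.

**Problem 1.** Given $8\le S\le T$, design an algorithm that makes at most $S$ switches on every run and minimizes

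$$\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

By A1(ii), each $f_t$ is 1-Lipschitz, so $\mathrm{Reg}\le T$. We assume $d\le T$, since otherwise our bounds exceed $T$.

### 2.2 Model of a batch as a crowd

The first building block chooses between two points while using the feedback of only one of them.

**Definition 1 (Crowd run).** Let $I$ be a set of $n\ge1$ rounds, $x\in\mathcal K$ a *base*, $y\in\mathcal K$ a *probe*, and $\rho>0$ a *scale*. The *growth* of round $t$ is

$$c_t=\langle g_t(y),x-y\rangle .$$

The procedure $\mathrm{Crowd}(I,x,y,\rho)$ creates one of two crowds, each with probability $1/2$:

- an *established crowd* appears at the first round of $I$, with a size uniform on $[0,n\rho]$;
- a *founder* appears at a uniformly random round of $I$, with size 0.

From the round of its appearance, and while its size is nonnegative, the learner plays $y$ and then adds $c_t$ to the size. Once the size is negative, the crowd is extinct. On all other rounds of $I$, the learner plays $x$.

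When the scale is omitted, $\rho=\|x-y\|$. If $x=y$, the run simply plays $x$.

The growth is observed whenever it is needed, and the played point changes at most twice along $I$. By convexity, $f_t(y)\le f_t(x)-c_t$.

The second building block supplies the bases and probes. Let $p$ be a distribution with full support on a finite set $\mathcal U\subset\mathcal K$.

**Definition 2 (Cells and random cut).** A *cell* is a nonzero function $A:\mathcal U\to[0,1]$. Its mass is $p(A)=\langle p,A\rangle$. The distribution $p_A(u)=p(u)A(u)/p(A)$ has mean $m_A$ and covariance $\Sigma_A$.

To *cut* $A$, draw independently $\theta\sim\mathcal N(0,I_d)$ and $\tau$ with $\ln\tau$ uniform on $[-\ln T,\ln T]$. Put $\psi(r)=\operatorname{sign}(r)\min(r^2,1)$ and $\tilde u=\Sigma_A^{-1/2}(u-m_A)$, using the pseudo-inverse. The *children* of $A$ are the nonzero functions among

$$A_\pm(u)=A(u)\,\frac{1\pm\psi(\langle\theta,\tilde u\rangle/\tau)}2 .$$

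A *random child* $A'$ is a child drawn with probability $p(A')/p(A)$. Its *displacement* is $v_A=m_{A'}-m_A$.

## 3 Analysis

This section states one property of each building block.

### 3.1 Crowd properties

Mini-batching loses because the second-order term of a batch of $n$ rounds is the square of a sum of $n$ gradients. Property 1 shows that a crowd run *earns* such a square, whatever the sign of the sum and the order of its terms.

**Property 1 (Quadratic gain).** Suppose that $|c_t|\le\rho$ for all $t\in I$, and let $C=\sum_{t\in I}c_t$. Then $\mathrm{Crowd}(I,x,y,\rho)$ satisfies

$$\mathbb E\sum_{t\in I}f_t(x_t)\le F_I(x)-\frac C2-\frac{C^2}{4n\rho}+\rho .$$

The established crowd loses when the cumulative growth dips and then recovers, and the founder gains in that situation. In the proof, the depth of the dip cancels exactly.

### 3.2 Cut properties

A crowd run earns the square in one direction only. Property 2 shows that the direction of a random cut captures enough of the variance in every direction.

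**Property 2 (Captured variance).** Let $\Gamma=8\sqrt d\,\ln^2T$. For every cell $A$ we have $\mathbb Ev_A=0$ and, for every $w\in\mathbb R^d$,

$$w^\top\Sigma_Aw\le\Gamma\,\mathbb E\frac{\langle w,v_A\rangle^2}{\|v_A\|}+\frac{9\|w\|^2}T .$$

## 4 Lazy algorithms

### 4.1 Convex losses

Algorithm 1 runs exponential weights over batches, on a $1/T$-net $\mathcal U\subset\mathcal K$. The usual volume argument gives such a net with $|\mathcal U|\le(2T+1)^d\le T^{2d}$. We complete the last batch with zero losses and zero gradients.

---

**Algorithm 1: Convex version**

**Input:** a batch length $L$ with $2\le L\le T$.

Set $N=\lceil T/L\rceil$ and $\eta=1/(400\Gamma L)$. Let $p$ be uniform on $\mathcal U$. For each of the $N$ batches:

1. Let $m$ be the mean of $p$. Draw a depth $k\ge0$ with $\mathbb P(k=j)=a_j:=\frac56\,6^{-j}$. If $2^k>L/2$, play $m$ throughout, set $\hat F=0$, and end the batch.
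2. Let $\mathcal P_0$ consist of the cell $A\equiv1$. Obtain $\mathcal P_{j+1}$ by cutting every cell of $\mathcal P_j$. For every cell, put $y_A=(m+m_A)/2$. Draw a random child $A'$ of each $A\in\mathcal P_k$.
3. Place the $L$ rounds on a circle. Give the cells $A\in\mathcal P_k$ disjoint arcs $I_A$ of $n_A=\lceil p(A)L/2\rceil$ rounds, and rotate all arcs by a common uniform shift. Play $m$ outside the arcs.
4. Draw one of the five modes below uniformly, and follow it on every arc.
5. Set $\hat F(u)=\sum_{A\in\mathcal P_k}A(u)\hat F_A(u)$. Multiply $p(u)$ by $e^{-\eta\hat F(u)}$ and normalize.

| Mode | Play on $I_A$ | $\hat F_A(u)$ |
|---|---|---|
| 1 | $y_A$ | $\frac{5L}{n_A}\langle G_{I_A}(y_A),u-y_A\rangle$ |
| 2 | $m$ | $\frac{5L}{n_A}\langle G_{I_A}(m),y_A-m\rangle$ |
| 3 | $\mathrm{Crowd}(I_A,m,y_A)$ | $0$ |
| 4 | $\mathrm{Crowd}(I_A,y_A,m)$ | $0$ |
| 5 | $\mathrm{Crowd}(I_A,y_{A'},y_A)$ | $0$ |

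---

The arcs fit because $\sum_An_A\le L/2+2^k\le L$. Every gradient that the algorithm uses is taken at the point played in that round.

Modes 1 and 2 estimate a lower bound on the loss of $u$ relative to $m$. The mean of this bound under $p$ is a nonnegative credit, which measures the curvature of the losses at depth $k$. Modes 3 to 5 earn the squares that cancel the variance of the estimates.

Mode 5 has its base one level deeper, so it pays for curvature at depth $k+1$. The credit of depth $k+1$ covers this cost in expectation. The ratio $1/6$ is large enough for that, and small enough to keep the expected number of cells bounded.

To enforce the budget on every run, we add a *safeguard*: after $8N$ switches, the learner keeps its current point until the end.

**Theorem 1 (Convex losses).** Let $H=d^{3/2}\ln^3T$, $N_0=\min\{\lfloor S/8\rfloor,\lceil\sqrt{HT}\rceil\}$ and $L=\lceil T/N_0\rceil$. Under Assumption 1, Algorithm 1 with the safeguard makes at most $8N_0\le S$ switches, and

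$$\mathrm{Reg}=\mathcal O\Big(\frac{HT}S+\sqrt{HT}\Big).$$

In particular, with $S=T$, the regret plus the number of switches is $\mathcal O(d^{3/4}\sqrt T\ln^{3/2}T)$.

*Proof.* We have $8\le L\le T$ and $N\le N_0$, so the safeguard gives the bound on switches. We first bound the regret without the safeguard.

For batch $b$, let $F_b$ be the sum of its loss functions and $\Lambda_b$ the loss of the learner. Define

$$M_b=-\frac1\eta\ln\langle p_b,e^{-\eta\hat F_b}\rangle .$$

Let $u^*$ minimize the total loss, and let $u\in\mathcal U$ be within $1/T$ of it. The regret is the expectation of a sum of four terms:

$$
\underbrace{\sum_b\big(\Lambda_b-F_b(m_b)-M_b\big)}_{\textbf{(I)}}
+\underbrace{\sum_b\big(M_b-\hat F_b(u)\big)}_{\textbf{(II)}}
+\underbrace{\sum_b\big(\hat F_b(u)-F_b(u)+F_b(m_b)\big)}_{\textbf{(III)}}
+\underbrace{\sum_b\big(F_b(u)-F_b(u^*)\big)}_{\textbf{(IV)}}. \tag{1}
$$

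**(I)** This term contains the variance of the estimates, the cost of exploration and the gains of the crowds. By Lemma 2, its expectation is at most $2N$.

**(II)** The $M_b$ telescope to $-\eta^{-1}\ln\langle p_1,e^{-\eta\sum_b\hat F_b}\rangle$. Keeping only the point $u$ in this mean bounds (II) by $\eta^{-1}\ln|\mathcal U|\le6400HL$.

**(III)** This is the bias of the estimates. By Lemma 1, its expectation is at most $N$.

**(IV)** The losses are 1-Lipschitz, so this term is at most 1.

By Lemma 3, the safeguard alters the run with probability at most $2/N$. It therefore adds at most $2T/N\le2L$ to the regret. Hence

$$\mathrm{Reg}\le6400HL+2L+3N+1 .$$

The first bound follows from $L\le2T/N_0$ and $\lfloor S/8\rfloor\ge S/16$. For the last claim, $H\le\sqrt{HT}$ if $H\le T$. Otherwise, the regret and the number of switches are both at most $T\le\sqrt{HT}$. ∎

### 4.2 Smooth strongly convex losses

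We now suppose that, for a known $0<\lambda\le1$, some $\beta\ge\lambda$, and all $t,x,u$,

$$\frac\lambda2\|u-x\|^2\le f_t(u)-f_t(x)-\langle g_t(x),u-x\rangle\le\frac\beta2\|u-x\|^2. \tag{2}$$

Smoothness bounds the cost of curvature, so cuts are no longer needed. Algorithm 2 combines crowd runs with exponential weights on quadratic surrogates (see van der Hoeven et al., 2018). In each batch it needs only the mean of a Gaussian restricted to $\mathcal K$ and one sample from it.

---

**Algorithm 2: Strongly convex version**

Set $\ell=\sqrt{8\ln T}$ and $\eta=\min\{1/(16\ell),\ \lambda S^2/(576^2\ell^2T)\}$. Fix $u_0\in\mathcal K$, and let $p$ have density proportional to $e^{-\|u-u_0\|^2/2}$ on $\mathcal K$. While the number $t_b$ of rounds played before batch $b$ is less than $T$:

1. Set $s_b=\sqrt{1+\eta\lambda t_b}$, $\rho_b=\ell/s_b$ and $L_b=\min\{\lfloor1/(16\eta\rho_b)\rfloor,\,T-t_b\}$. Let $I$ be the next $L_b$ rounds and $m$ the mean of $p$.
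2. Toss a fair coin. On heads, play $m$ on $I$ and set $\hat G=2G_I(m)$. On tails, draw $x\sim p$, run $\mathrm{Crowd}(I,x,m,\rho_b)$, and set $\hat G=0$.
3. Set $\hat F(u)=\langle\hat G,u-m\rangle+\frac{\lambda L_b}2\|u-m\|^2$. Multiply $p(u)$ by $e^{-\eta\hat F(u)}$ and normalize.

---

**Theorem 2 (Smooth strongly convex losses).** Under Assumption 1 and (2), Algorithm 2 makes at most $S$ switches, and

$$\mathrm{Reg}=\mathcal O\Big(\frac{\beta d\ln^2T}{\lambda^2}\Big(1+\frac T{S^2}\Big)\Big).$$

For fixed $d,\lambda,\beta$, taking $S$ of order $T^{1/3}$ makes the regret plus the number of switches $\tilde{\mathcal O}(T^{1/3})$.

## 5 Optimality analysis

Lower bounds for full information also apply to gradient feedback. The following one is the argument of Altschuler and Talwar (2018) with an added quadratic term. We include it for completeness.

**Property 3 (Lower bound).** Let $S\le\sqrt T/8$ and $\lambda\in[0,1]$. Let $\mathcal K$ be the centered ball of radius $\delta\le1/2$, and $e$ a unit vector. For every algorithm with at most $S$ switches, even with full information, there are losses $f_t(x)=\frac{\xi_t}2\langle e,x\rangle+\frac\lambda2\|x\|^2$ with $\xi_t\in\{-1,0,1\}$ such that

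$$\mathrm{Reg}\ge\frac{\delta T}{100S}-\frac{\lambda\delta^2T}2 .$$

Taking $\lambda=0$ and $\delta=1/2$ gives $\Omega(T/S)$. The classical $\Omega(\sqrt T)$ bound for independent random signs covers larger $S$. Taking $\lambda=1$ and $\delta=1/(100S)$ gives $\Omega(T/S^2)$.

The table shows the worst-case rates, for fixed dimension and curvature and up to logarithms.

| Setting | Gradient feedback, mini-batching | Gradient feedback, this paper | Lower bound |
|---|---|---|---|
| Convex, $S$ switches | $T/\sqrt S$ | $\sqrt T+T/S$ | $\sqrt T+T/S$ |
| Convex, unit switching cost | $T^{2/3}$ | $\sqrt T$ | $\sqrt T$ |
| Smooth strongly convex, $S\le\sqrt T/8$ | $T/S$ | $T/S^2$ | $T/S^2$ |

## 6 Conclusion

In fixed dimension, one subgradient per round supports the same trade-off between regret and switches as full knowledge of the losses, up to logarithms. This holds for Lipschitz convex losses and for smooth strongly convex losses. In both cases, letting a crowd decide how long a point is played recovers the variance that mini-batching loses.

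**Perspectives:** The dependence on the dimension is not settled. Theorem 1 has a factor $d^{3/2}$ where full information allows $\sqrt d$, and it improves on mini-batching in the range $H^2\ll S\ll T/H$. Algorithm 1 stores $T^{\mathcal O(d)}$ weights, and we do not know a version that is polynomial in $d$. We also leave open whether Theorem 2 holds without smoothness.

## A Proofs

We use two standard consequences of the inequality of Brascamp and Lieb (1976).

- **(F1)** If $\theta\sim\mathcal N(0,I_d)$ and $\phi$ is Lipschitz, then $\operatorname{Var}\phi(\theta)\le\mathbb E\|\nabla\phi(\theta)\|^2$. This is the Gaussian Poincaré inequality.
- **(F2)** A density proportional to $\exp(-s^2\|u\|^2/2+\langle a,u\rangle)$ on a convex body has covariance at most $s^{-2}I_d$.

### Property 1 (Quadratic gain)

*Proof.* Call *gain* the total growth added to the crowd. Since $f_t(y)\le f_t(x)-c_t$, the loss is at most $F_I(x)$ minus the gain. Dividing growths and sizes by $\rho$, it suffices to show that the expected gain is at least $C/2+C^2/(4n)-1$ when $\rho=1$.

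Number the rounds of $I$ from 1 to $n$ in chronological order. Put $C_j=\sum_{t\le j}c_t$, with $C_0=0$. Let $D=-\min_{0\le j\le n}C_j\in[0,n]$ and $R=C+D\ge0$. These quantities do not depend on the randomness of the run.

*Established crowd.* Let $z$ be its initial size. If $z\ge D$, it survives and gains $C$. If $z<D$, it goes extinct with a size of at least $-1$, so it gains at least $-z-1$. Its expected gain is therefore at least

$$\Big(1-\frac Dn\Big)C-\frac{D^2}{2n}-1=C+\frac{C^2}{2n}-\frac{R^2}{2n}-1 .$$

*Founder.* Every founder gains at least $-1$. For each integer $0\le i<R$, let $j_i$ be the last index $j$ with $C_j\le-D+i$. Since $C_n=-D+R$, we have $j_i<n$.

All later partial sums exceed $C_{j_i}$. A founder that appears at round $j_i+1$ therefore survives, and it gains $C-C_{j_i}\ge R-i$. The indices $j_i$ are distinct, because $C_{j_i+1}\le-D+i+1$ forces $j_{i+1}>j_i$. The expected gain is thus at least

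$$\frac1n\sum_{0\le i<R}(R-i)-1\ge\frac{R^2}{2n}-1 .$$

Averaging the two bounds gives the claim. ∎

### Property 2 (Captured variance)

*Proof.* Write $\mathbb E_u$ for the expectation over $u\sim p_A$, and put

$$h(\theta,\tau)=\mathbb E_u\big[(u-m_A)\,\psi(\langle\theta,\tilde u\rangle/\tau)\big],\qquad\text{so that }\|h\|\le1 .$$

Given the cut, the probability of the child $A_\pm$ times its displacement equals $\pm h/2$. If there is only one child, then $h=0$. Hence $\mathbb Ev_A=0$. The map $v\mapsto\langle w,v\rangle^2/\|v\|$ is even and positively homogeneous of degree one, so

$$\Phi:=\mathbb E\frac{\langle w,v_A\rangle^2}{\|v_A\|}=\mathbb E\frac{\langle w,h\rangle^2}{\|h\|}.$$

*Size of $h$.* Since $\mathbb E_u\tilde u\tilde u^\top\preceq I_d$, the Cauchy–Schwarz inequality gives $\|\mathbb E_u[\phi(u)\tilde u]\|^2\le\mathbb E_u\phi(u)^2$ for every scalar function $\phi$. Moreover, $|\psi'(r)|\le2|r|$ for $r\neq\pm1$. For almost every $\theta$, it follows that

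$$\sum_{i=1}^d\|\nabla_\theta h_i\|^2\le\frac1{\tau^2}\mathbb E_u\big[\|u-m_A\|^2\,\psi'(\langle\theta,\tilde u\rangle/\tau)^2\big]\le\frac{4\|\theta\|^2}{\tau^4}.$$

The function $h$ is Lipschitz and odd in $\theta$. By (F1), $\mathbb E_\theta\|h\|^2\le4d/\tau^4$, and therefore

$$\mathbb E_\theta\|h\|\le2\sqrt d/\tau^2. \tag{3}$$

*Recovering the covariance.* For every real $r$, $\int_0^\infty\psi(r/\tau)\,d\tau=2r$. Thus $\int_0^\infty h\,d\tau=2\Sigma_A^{1/2}\theta$, and

$$\sqrt{\tfrac8\pi\,w^\top\Sigma_Aw}=2\,\mathbb E|\langle w,\Sigma_A^{1/2}\theta\rangle|\le\int_0^\infty\mathbb E_\theta|\langle w,h\rangle|\,d\tau .$$

The range $\tau<1/T$ contributes at most $\|w\|/T$. By (3), the range $\tau>T$ contributes at most $2\sqrt d\,\|w\|/T$. As $d\le T$, their sum is at most $3\|w\|/\sqrt T$.

On $[1/T,T]$, the variable $\tau$ has density $1/(2\tau\ln T)$. By Cauchy–Schwarz and (3), this range contributes

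$$2\ln T\;\mathbb E\big[\tau|\langle w,h\rangle|\big]\le2\ln T\sqrt{\mathbb E[\tau^2\|h\|]\;\Phi}\le2\ln T\sqrt{2\sqrt d\,\Phi}=\sqrt{\Gamma\Phi}.$$

Squaring gives $\frac8\pi w^\top\Sigma_Aw\le2\Gamma\Phi+18\|w\|^2/T$. We conclude with $8/\pi\ge2$. ∎

### Lemmas for Theorem 1

The three lemmas concern Algorithm 1 without the safeguard. In Lemmas 1 and 2, we fix a batch, condition on the past, and drop the index $b$. We write $F$ and $G$ for the sums of $f_t$ and $g_t$ over the batch. We regard all the levels $\mathcal P_0,\mathcal P_1,\dots$ as drawn, independently of $k$.

Level $\mathcal P_j$ has at most $2^j$ cells, and they sum to the constant function 1. Hence

$$\sum_{A\in\mathcal P_j}p(A)(y_A-m)=0,\qquad m_A-y_A=y_A-m,\qquad\|y_A-m\|\le\tfrac12. \tag{4}$$

Each round falls in $I_A$ with probability $n_A/L$. For any point $x$ that does not depend on the shift,

$$\mathbb E_{\rm shift}\,G_{I_A}(x)=\frac{n_A}LG(x). \tag{5}$$

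Finally, let $J\ge0$ be the largest integer with $2^J\le L/2$. Then

$$\mathbb P(k>J)=6^{-(J+1)}\le\tfrac13\,2^{-(J+1)}\le\frac2{3L}. \tag{6}$$

**Lemma 1 (Optimism).** For every $u\in\mathcal U$, $\ \mathbb E\hat F(u)\le F(u)-F(m)+1$.

*Proof.* Condition on the levels and on a depth $k\le J$. Averaging over the mode and the shift, (5) gives

$$\mathbb E\hat F_A(u)=\langle G(y_A),u-y_A\rangle+\langle G(m),y_A-m\rangle. \tag{7}$$

By convexity, this is at most $(F(u)-F(y_A))+(F(y_A)-F(m))=F(u)-F(m)$. The same bound holds for the convex combination $\hat F(u)$.

If $k>J$, then $\hat F(u)=0\le F(u)-F(m)+L$. We conclude with (6). ∎

**Lemma 2 (A batch pays for its variance).** $\ \mathbb E[\Lambda-F(m)-M]\le2$.

*Proof.* Define the curvature at depth $j$ by

$$\kappa_j=\mathbb E\sum_{A\in\mathcal P_j}p(A)\langle G(y_A),y_A-m\rangle .$$

We have $\langle G(y_A),y_A-m\rangle\ge F(y_A)-F(m)$. Jensen's inequality and (4) then give $0\le\kappa_j\le L/2$.

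In Steps (i) to (iii), all expectations are conditional on $k=j\le J$. For $A\in\mathcal P_j$, put $w_A=G_{I_A}(y_A)$ and

$$X_A=\langle w_A,y_A-m\rangle,\qquad Y_A=\langle G_{I_A}(m),y_A-m\rangle,$$

$$X'_A=\langle G_{I_A}(y_{A'}),y_{A'}-m\rangle,\qquad Z_A=\frac{\langle w_A,v_A\rangle^2}{\|v_A\|}.$$

These variables are defined in every mode and are independent of the mode. Given $\mathcal P_j$ and the shift, $w_A$ is fixed and $v_A$ has the law of Definition 2, so Property 2 applies. Let

$$Q=\mathbb E\sum_{A\in\mathcal P_j}\frac{X_A^2+Y_A^2+Z_A}{n_A}.$$

**(i) Loss of the learner.** All three crowd runs have scale at most $1/2$. In mode 5, the base minus the probe is $v_A/2$. Convexity and Property 1 bound the expected loss on $I_A$, minus $F_{I_A}(m)$, as follows.

| Mode | Total growth | Upper bound |
|---|---|---|
| 1 | | $X_A$ |
| 2 | | $0$ |
| 3 | $-X_A$ | $\frac12X_A-\frac{X_A^2}{2n_A}+\frac12$ |
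| 4 | $Y_A$ | $X_A-\frac12Y_A-\frac{Y_A^2}{2n_A}+\frac12$ |
| 5 | $\frac12\langle w_A,v_A\rangle$ | $X'_A-\frac14\langle w_A,v_A\rangle-\frac{Z_A}{8n_A}+\frac12$ |

Since $\mathbb E\langle w_A,v_A\rangle=0$, averaging over the modes gives

$$\mathbb E[\Lambda-F(m)]\le\frac15\,\mathbb E\sum_A\Big(\frac52X_A-\frac12Y_A+X'_A+\frac32\Big)-\frac Q{40}.$$

We apply (5) to $X_A$, $Y_A$ and $X'_A$, and then replace $n_A/L$ with $p(A)/2$. These two factors differ by at most $1/L$, and they multiply inner products of absolute value at most $L/2$. Each replacement therefore costs at most $1/2$ per cell. Using (4) for $Y_A$ and the law of the random child for $X'_A$, we obtain

$$\mathbb E\sum_AX_A\le\frac{\kappa_j+2^j}2,\qquad-\mathbb E\sum_AY_A\le\frac{2^j}2,\qquad\mathbb E\sum_AX'_A\le\frac{\kappa_{j+1}+2^j}2 .$$

Therefore

$$\mathbb E[\Lambda-F(m)]\le\frac{\kappa_j}4+\frac{\kappa_{j+1}}{10}+\frac7{10}\,2^j-\frac Q{40}. \tag{8}$$

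**(ii) Moments of the estimate.** We have $\langle p,\hat F\rangle=\sum_Ap(A)\langle p_A,\hat F_A\rangle$. By (7) and (4), $\mathbb E\langle p,\hat F\rangle=\kappa_j$.

Jensen's inequality gives $\hat F(u)^2\le\sum_AA(u)\hat F_A(u)^2$. Under $p_A$, the variable $\langle w_A,u-y_A\rangle$ has mean $X_A$ and variance $w_A^\top\Sigma_Aw_A$. Hence

$$\mathbb E\langle p,\hat F^2\rangle\le\mathbb E\sum_A\frac{5p(A)L^2}{n_A^2}\big(w_A^\top\Sigma_Aw_A+X_A^2+Y_A^2\big).$$

We now use $p(A)L\le2n_A$, Property 2, $\|w_A\|\le n_A$ and $\sum_An_A\le T$:

$$\mathbb E\langle p,\hat F^2\rangle\le10L\;\mathbb E\sum_A\frac{\Gamma Z_A+9n_A^2/T+X_A^2+Y_A^2}{n_A}\le10\Gamma LQ+90L .$$

**(iii) Cancellation of the variance.** We have $\eta|\hat F|\le5\eta L\le1$. The inequalities $e^{-z}\le1-z+z^2$ for $|z|\le1$ and $\ln(1+z)\le z$ give $M\ge\langle p,\hat F\rangle-\eta\langle p,\hat F^2\rangle$. With $\eta=1/(400\Gamma L)$,

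$$\mathbb EM\ge\kappa_j-\frac Q{40}-\frac3{10}.$$

Subtracting this from (8) removes $Q$:

$$\mathbb E[\Lambda-F(m)-M\mid k=j]\le-\frac34\kappa_j+\frac1{10}\kappa_{j+1}+2^j .$$

**(iv) Cancellation of the curvature.** If $k>J$, then $\Lambda-F(m)-M=0$. We average over $k$. The coefficient of $\kappa_0$ is negative. For $1\le j\le J$, the coefficient of $\kappa_j$ is

$$-\tfrac34a_j+\tfrac1{10}a_{j-1}=\big(-\tfrac34+\tfrac6{10}\big)a_j<0 .$$

As $\kappa_j\ge0$, these terms can be dropped. By (6), $a_J\le10/(3L)$. Finally,

$$\mathbb E[\Lambda-F(m)-M]\le\frac{a_J\kappa_{J+1}}{10}+\mathbb E\,2^k\le\frac16+\frac54\le2 .\qquad∎$$

**Lemma 3 (Number of switches).** Algorithm 1 makes more than $8N$ switches with probability at most $2/N$.

*Proof.* The circle has at most $2^k+1$ arcs, counting the unused one. They form at most $2^k+2$ intervals of consecutive rounds. We count one switch at the start of each interval and two more for each cell. A batch thus has at most $W=3\cdot2^k+2$ switches, and this also holds when $k>J$.

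Since $\mathbb E2^k=5/4$ and $\mathbb E4^k=5/2$, we have $\mathbb EW=23/4$ and $\operatorname{Var}W\le9$. The depths of different batches are independent. Chebyshev's inequality bounds the probability by $9N/(9N/4)^2\le2/N$. ∎

### Theorem 2 (Smooth strongly convex losses)

*Proof.* **(i) Schedule.** The schedule is deterministic, and $16\eta\rho_b\le1$ ensures $L_b\ge1$. Let $N$ be the number of batches, with $t_{N+1}=T$. We have

$$s_{b+1}^2-s_b^2=\eta\lambda L_b\le\frac{\lambda s_b}{16\ell}\le s_b^2 .$$

Since $z\le2\ln(1+z)$ on $[0,1]$,

$$\sum_b\frac{L_b}{s_b^2}\le\frac2{\eta\lambda}\sum_b\ln\frac{s_{b+1}^2}{s_b^2}\le\frac{2\ln(1+T)}{\eta\lambda}. \tag{9}$$

For $b<N$, we have $L_b\ge s_b/(32\eta\ell)$ and $s_{b+1}+s_b\le3s_b$. Hence $s_{b+1}-s_b\ge\lambda/(96\ell)$. As $s_1=1$ and $s_N\le1+\sqrt{\eta\lambda T}$, it follows that

$$N\le1+96\ell\sqrt{\eta T/\lambda}\le1+\frac S6,\qquad\sum_b\rho_b\le\ell+\frac{96\ell^2}\lambda(1+\ln T). \tag{10}$$

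There are at most $3N-1\le2+S/2\le S$ switches.

**(ii) Concentration.** Fix a batch, condition on the past, and drop the index $b$. Define $\Lambda$ and $M$ as in Theorem 1.

The density $p$ and all its exponential tilts have the form in (F2). Integrating the resulting bound on the second derivative of the log-moment generating function gives, for $x\sim p$,

$$\mathbb Ee^{\langle w,x-m\rangle}\le e^{\|w\|^2/(2s^2)}\quad\text{for all }w. \tag{11}$$

By (F2), we also have $\mathbb E\|x-m\|^2\le d/s^2$.

Let $\mathcal E$ be the set of $x$ such that $|\langle g_t(m),x-m\rangle|\le\rho$ for all $t\in I$. By (11), Chernoff's bound and a union bound,

$$\varepsilon:=p(\mathcal E^c)\le2Le^{-\ell^2/2}\le2T^{-3}.$$

Put $C(x)=\langle G_I(m),x-m\rangle$ and $V=\mathbb E[C(x)^2\mathbf 1_{\mathcal E}]$. Note that $\mathbb EC(x)=0$ and $|C(x)|\le L$.

**(iii) Tails.** Here $\hat F\ge0$, so $M\ge0$. If $x\in\mathcal E$, Property 1 applies, and $1/(4L\rho)\ge4\eta$. Otherwise, the loss is at most $F(x)+L$.

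By (2), $\mathbb EF(x)\le F(m)+\beta dL/(2s^2)$. Moreover, $-\mathbb E[C\mathbf 1_{\mathcal E}]=\mathbb E[C\mathbf 1_{\mathcal E^c}]\le L\varepsilon$. Therefore

$$\mathbb E[\Lambda-F(m)-M\mid\text{tails}]\le\frac{\beta dL}{2s^2}-4\eta V+\rho+2L\varepsilon .$$

**(iv) Heads.** Here $\Lambda=F(m)$ and $\eta\hat F(x)\ge z:=2\eta C(x)$. On $\mathcal E$, we have $|z|\le2\eta L\rho\le1$. Thus

$$e^{-z}\le1-z+z^2\mathbf 1_{\mathcal E}+e^{|z|}\mathbf 1_{\mathcal E^c}.$$

By (11) and $\eta L/s\le1/16$, we have $\mathbb Ee^{2|z|}\le2e^{8\eta^2L^2/s^2}\le4$. Cauchy–Schwarz then gives $\langle p,e^{-\eta\hat F}\rangle\le1+4\eta^2V+2\sqrt\varepsilon$, so that

$$-M\le4\eta V+2\sqrt\varepsilon/\eta .$$

Averaging over the coin removes $V$:

$$\mathbb E[\Lambda-F(m)-M]\le\frac{\beta dL}{4s^2}+\frac\rho2+L\varepsilon+\frac{\sqrt\varepsilon}\eta. \tag{12}$$

**(v) Summation.** We average the decomposition (1) over $u\sim\nu$, where $\nu$ is uniform on $(1-\frac1T)u^*+\frac1T\mathcal K$.

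- By (9), (10) and (12), term (I) has expectation $\mathcal O\big(\frac{\beta d\ln T}{\lambda\eta}+\frac{\ln^2T}\lambda\big)$.
- By telescoping and Jensen's inequality, term (II) is at most $\mathrm{KL}(\nu\,\|\,p_1)/\eta\le(d\ln T+\frac12)/\eta$.
- By the lower bound in (2) and $\mathbb E\hat G=G_I(m)$, term (III) has nonpositive expectation.
- Term (IV) is at most 1.

Substituting $1/\eta=\mathcal O(\ell+\ell^2T/(\lambda S^2))$ gives the result. ∎

### Property 3 (Lower bound)

*Proof.* Take $E=64S^2$ epochs of $n=\lfloor T/E\rfloor\ge T/(128S^2)$ rounds. Each epoch receives an independent uniform sign, used as $\xi_t$ on all its rounds. The leftover rounds have $\xi_t=0$.

The first point played in an epoch is independent of the sign of that epoch. Keeping this point for the whole epoch would give a linear loss of mean zero. At most $S$ epochs contain a switch after their first round, and in each of them the linear loss changes by at most $\delta n$. The quadratic term is nonnegative, so the expected loss of the learner is at least $-S\delta n$.

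Let $\sigma$ be the sum of the $E$ signs. Hölder's inequality, with $\mathbb E\sigma^2=E$ and $\mathbb E\sigma^4\le3E^2$, gives $\mathbb E|\sigma|\ge\sqrt{E/3}$. The comparator $-\delta\operatorname{sign}(\sigma)e$ therefore has expected loss at most $-\frac4{\sqrt3}S\delta n+\frac\lambda2\delta^2T$.

The regret, averaged over the signs, is at least

$$\Big(\frac4{\sqrt3}-1\Big)S\delta n-\frac{\lambda\delta^2T}2\ge\frac{\delta T}{100S}-\frac{\lambda\delta^2T}2 .$$

Some choice of signs attains at least this average. ∎
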